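# PERISHABLE ONLINE INVENTORY CONTROL FROM STOCKOUTS AND SALES: DIMENSION-FREE MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the repeated stocking of a perishable good whose mean demand is linear in a $d$-dimensional context and whose noise distribution varies with a $p$-dimensional feature. For Lipschitz noise CDFs, i.i.d. contexts and fully observed demand, Wen et al. (2025) prove the regret bound $\widetilde O(\sqrt{dT}+T^{\frac{p+1}{p+2}})$. We show that the minimax regret is $\Theta(T^{\frac{p+1}{p+2}})$ for every $d$. An efficient algorithm attains it under adversarial contexts, observing only whether the stock ran out.

We then treat every smoothness level $\beta>0$ and every margin exponent $\kappa\in[0,1]$. For fixed $d$, the minimax regret is $\widetilde\Theta(T^{1-\frac{1+\kappa}{2+\gamma}})$, where $\gamma=p/\beta$ if sales or demands are observed, and $\gamma=p/\beta+(\kappa-1/\beta)^+$ if only stockouts are observed. One policy attains the stockout rate without knowing $\beta$ or $\kappa$, and pays at most an additional $O(\sqrt T)$ for the linear part. Stockout indicators, which are all that gradient methods use, therefore suffice for the optimal exponent exactly when $\beta\kappa\le1$.

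## 1 INTRODUCTION

A seller of perishable goods must commit to a stock level before demand is known. The best order is the mean demand plus a safety stock, and both can depend on side information such as weather or promotions. Wen et al. (2025) model the demand as $f_*(x_t)$ plus a noise whose CDF $Q(\cdot;z_t)$ is Lipschitz and depends on a feature $z_t\in\mathbb R^p$. Their main theorem combines a mean estimator with kernel regression on the residuals. It gives regret $\widetilde O(\sqrt{\alpha T}+T^{\frac{p+1}{p+2}})$, where $\alpha\log T$ bounds the total squared error of the mean estimator and $\alpha=\widetilde O(d)$ for linear $f_*$.

That method needs i.i.d. features with a Lipschitz density, and it needs the realized demand, which a retailer does not see after selling out. The theorem also gains nothing from higher-order smoothness or from curvature of the expected cost.

The main obstacle to going further is that the optimal safety stock does not inherit the smoothness of the noise distribution. Suppose that $Q(u;z)=S(u)-z$ near the critical fractile, for an increasing function $S$ and a scalar $z$. The CDF is linear in $z$, but the safety stock is a translate of $S^{-1}$, an arbitrary monotone function. We determine how much this costs under each kind of feedback. There are three contributions.

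- **Dimension-free regret from stockouts.** In the linear model of Wen et al., an algorithm using $O(d+p)$ operations per period has regret $O(T^{\frac{p+1}{p+2}})$, with adversarial contexts and one bit of feedback. With their black-box mean estimator and exact features, the term $\sqrt{\alpha T}$ improves to $\alpha\log T$ (Theorem 1).
- **Optimal adaptive rates.** Our main result gives the stockout rate of the abstract for all $(\beta,\kappa)$ at once (Theorem 2), with a matching lower bound (Theorem 4). The bounds agree up to constants, except for one logarithm when $p=1$ and $1/\beta\le\kappa<1$.
- **The value of sales data.** Sales attain the full-information rate up to logarithms (Theorem 3). They beat stockout indicators by a power of $T$ exactly when $\beta\kappa>1$. For $p=1$, $\beta=2$ and $\kappa=1$, the two rates are $T^{1/5}$ and $T^{1/3}$.

The policies in Theorems 2 and 3 establish statistical rates and do not run in polynomial time.

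### 1.1 LITERATURE REVIEW

A stockout indicator reveals a subgradient of the newsvendor cost. This underlies the algorithms of Huh & Rusmevichientong (2009) and, for linear demand with context-independent noise, Ding et al. (2024). Without contexts, Besbes & Muharremoglu (2013) study the cost of censoring, and Chen & Ma (2024) obtain the excess cost $n^{-(1+\kappa)/2}$ from $n$ uncensored samples. Our margin condition is the clustering condition of Chen & Ma.

Besides Wen et al., the closest contextual work is Han et al. (2026), on joint pricing and stocking. It learns inventories by bisection in each context cell. At a fixed price, their cell-wise bounds yield our exponent in the case $\beta\le1$, $\kappa=1$, for i.i.d. contexts and without a high-dimensional linear part. Zhang et al. (2023) reduce contextual learning under inventory-type feedback to online regression, with bounds of order at least $\sqrt T$. Online nonparametric regression (Hazan & Megiddo, 2007; Liautaud et al., 2025) competes with Hölder decision rules, whereas our benchmark can be discontinuous.

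We borrow several tools:

- Writing a quantile as an average of classifiers is due to Langford et al. (2006), and running one learner per cell follows Hazan & Megiddo (2007).
- Algorithm 2 uses the aggregation and surrogate losses of Koolen & van Erven (2015) and van Erven & Koolen (2016).
- Our encoding of polynomials is in the style of Kolmogorov & Tikhomirov (1959). Lemma B.1 is a cube-counting version of a theorem of Yomdin (1984). Lemma 3.2 is related to variation bounds for roots of smooth functions (Ghisi & Gobbino, 2013; Parusiński & Rainer, 2017).
- The sales policy uses defensive forecasting (Vovk et al., 2005), through Hart's minimax argument for calibration (see Foster & Vohra, 1998). It also uses barycentric spanners (Awerbuch & Kleinberg, 2008) and the splitting of a censored CDF into low-variance increments (Han et al., 2020).

**Notations** The norm $\|\cdot\|$ is Euclidean, $a\wedge b=\min\{a,b\}$, and $\partial_v^j$ is the $j$-th derivative in direction $v$. The partition of $[0,1]^p$ into dyadic cubes of side $2^{-j}$ is $\mathcal D_j$. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the parameters $p,\beta,\kappa,L,\Gamma,\rho$ defined below, but never on $d$ or $T$. A tilde hides powers of $\log T$. We take $T\ge3$. Since regret is at most $T$, the upper bound proofs may assume that $T$ exceeds any constant.

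## 2 PROBLEM SETUP

We choose units so that demands and orders lie in $[0,1]$, the unit lost-sale cost is $\rho\in(0,1)$, and the unit holding cost is $1-\rho$.

In period $t$, the environment picks a context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a feature $z_t\in\mathcal Z\subseteq[0,1]^p$. Both may depend on the past. The decision-maker (DM) sees $x_t$, a reported feature $\widehat z_t\in[0,1]^p$, and an outside forecast $\widehat D_t\in[0,1]$, which is $0$ if there is none. The DM orders $c_t$, and the demand is

$$D_t=f_*(x_t)+W_t,\qquad f_*(x_t)\in[0,1].$$

Let $\mathbb E_t$ condition on everything up to and including the order. Under this conditioning, $W_t$ has CDF $Q(\cdot;z_t)$, and each $Q(\cdot;z)$ is supported on $[-1,1]$. The upper bounds do not need $W_t$ to have mean zero. The loss and the regret are

$$\ell_t(c)=\mathbb E_t\big[(1-\rho)(c-D_t)^++\rho(D_t-c)^+\big],\qquad \mathsf{Reg}=\mathbb E\sum_{t=1}^T\big(\ell_t(c_t)-\min_c\ell_t(c)\big).$$

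Put $\phi_u(z)=Q(u;z)-\rho$ and $q(z)=\min\{u:\phi_u(z)\ge0\}$. Then $c_t^*=f_*(x_t)+q(z_t)$ is optimal, and

$$\ell_t(c)-\ell_t(c_t^*)=\mathcal E(c-f_*(x_t);z_t),\qquad\text{where } \mathcal E(u;z)=\int_{q(z)}^u\phi_v(z)\,dv .$$

**Feedback** In increasing order of information, the DM observes the *stockout* indicator $\mathbb 1[D_t\ge c_t]$, the *sales* $D_t\wedge c_t$, or the *demand* $D_t$.

Our stockout algorithms compute a target $y_t\in\mathbb R$ and order its projection $c_t$ onto $[0,1]$. The stockout indicator then determines $g_t=\mathbb 1[D_t<y_t]-\rho$. Projection cannot increase the loss, and $\mathbb E_t[g_t]$ is a subgradient of $\ell_t$ at $y_t$. Hence, for all $v$,

$$\ell_t(c_t)\le\ell_t(y_t),\qquad \ell_t(y_t)-\ell_t(v)\le\mathbb E_t[g_t]\,(y_t-v).\tag{1}$$

**Errors** Fix any $\theta_*$ with $\|\theta_*\|\le1$, and set

$$\xi_t=|f_*(x_t)-\widehat D_t-\theta_*^\top x_t|,\qquad \delta_t=\|\widehat z_t-z_t\|.$$

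The *linear model* is the case $\widehat D_t=\xi_t=\delta_t=0$. Taking $\theta_*=0$ covers a black-box mean estimator.

**Assumption 1** (Smoothness). *Let $\beta>0$, $k=\lceil\beta\rceil-1$ and $L\ge1$. Each $\phi_u$ extends to a $C^k$ function on $\mathbb R^p$ such that, for all unit vectors $v$, $|\partial_v^j\phi_u|\le L$ for $j\le k$, and $|\partial_v^k\phi_u(z)-\partial_v^k\phi_u(z')|\le L\|z-z'\|^{\beta-k}$.*

In particular, $|\phi_u(z)-\phi_u(z')|\le L\|z-z'\|^{\beta\wedge1}$.

**Assumption 2** (Margin). *For some $\kappa\in[0,1]$ and $\Gamma\ge1$, we have $|u-q(z)|\le\Gamma|\phi_u(z)|^\kappa$ for all $|u|\le2$ and $z\in\mathcal Z$.*

With $0^0=1$, this always holds for $\kappa=0$ and $\Gamma=3$. It holds for $\kappa=1$ if the noise density is bounded below within a fixed distance of $q(z)$.

**Assumption 3** (Bounded density; used only where stated). *$Q(u;z)$ is $L$-Lipschitz in $u$.*

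We write $\omega(\xi)=\xi^2$ under Assumption 3, and $\omega(\xi)=|\xi|$ otherwise. After rescaling, the model of Wen et al. satisfies Assumptions 1–3 with $\beta=1$ and $\kappa=0$.

## 3 ALGORITHMS AND UPPER BOUNDS

We use two standard facts.

- **Gradient descent** (Zinkevich, 2003). Take convex losses with gradient norms at most $G$ on the unit ball. Projected gradient descent from $0$ with step $1/(G\sqrt T)$ has regret at most $G\sqrt T$.
- **Hedge** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.3). Take $N\ge2$ experts with losses in $[-1,1]$. Exponential weights with learning rate $\sqrt{2\log N/\tau}$ in round $\tau$ has regret $O(\sqrt{n\log N})$ after any number $n$ of rounds.

### 3.1 THE SAFETY STOCK AS AN AVERAGE OF VOTES

Although $q$ is irregular, whether $q(z)$ exceeds a given level $u$ is decided by the sign of the smooth function $\phi_u$. Call a bit $H$ an *$\varepsilon$-correct vote on $u$ at $z$* if $H=1$ whenever $\phi_u(z)<-\varepsilon$, and $H=0$ whenever $\phi_u(z)>\varepsilon$. A *$K$-grid* is a set of levels $u_i=u_0+2i/K$, $0\le i<K$, with $-1\le u_0<-1+2/K$.

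**Lemma 3.1.** *Suppose Assumption 2 holds and $0<\varepsilon\le1$. Let $H_i$ be $\varepsilon$-correct votes at $z\in\mathcal Z$ on the levels of a $K$-grid, and let $s=\frac1K\sum_i(2H_i-1)$. Then, for every real $\xi$,*

$$|s-q(z)|\le\Gamma\varepsilon^\kappa+2/K,\qquad \mathcal E(s+\xi;z)\le C\big(\varepsilon^{1+\kappa}+\omega(\xi)\big)+2/K .$$

*Proof.* We suppress $z$. Let $n=\sum_iH_i$ and extend the formula for $u_i$ to $i=-1$ and $i=K$, so that $s\in[u_{n-1},u_n]$.

If $n\ge1$, some $i\ge n-1$ has $H_i=1$, and monotonicity in $u$ gives $\phi_{u_{n-1}}\le\varepsilon$. If $n<K$, some $i\le n$ has $H_i=0$, which gives $\phi_{u_n}\ge-\varepsilon$. Both inequalities also hold in the remaining cases, because $u_{-1}<-1$ and $u_K\ge1$.

Let $s'$ be the point of $[u_{n-1},u_n]$ nearest to $q$. Then $\phi_u\le\varepsilon$ for $u<s'$, and $\phi_u\ge-\varepsilon$ for $u>s'$. So $|\phi_u|\le\varepsilon$ strictly between $q$ and $s'$. Assumption 2 gives $|s'-q|\le\Gamma\varepsilon^\kappa$, and hence $\mathcal E(s')\le\Gamma\varepsilon^{1+\kappa}$. Since $|s-s'|\le2/K$ and $\mathcal E$ is 1-Lipschitz, the claims follow with $\omega(\xi)=|\xi|$.

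Under Assumption 3, continuity gives $|\phi_{s'}|\le\varepsilon$. Then $\mathcal E(s'+\xi)\le\mathcal E(s')+\varepsilon|\xi|+L\xi^2/2$, and $\varepsilon|\xi|\le\varepsilon^{1+\kappa}+\xi^2$. ∎

### 3.2 AN EFFICIENT ALGORITHM

Split $[0,1]^p$ into $n^p$ equal cells, where $n=\lceil T^{1/(2\beta+p)}\rceil$. The *voters* of a cell $B$ with corner $z_B$ are the distinct functions $H(z)=\mathbb 1[P(z-z_B)<0]$, where $P$ is a polynomial of degree at most $k$ with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$. There are at most $T^C$ voters. For $\beta\le1$ there are only the two constants $0$ and $1$.

> **Algorithm 1: Gradient descent with local voting**
>
> Start with $\theta_1=0$ and one copy of Hedge over the voters of each cell. In period $t$:
>
> 1. In the cell $B_t$ containing $\widehat z_t$, let $s_t$ be the Hedge average of $2H(\widehat z_t)-1$.
> 2. Use the target $y_t=\widehat D_t+\theta_t^\top x_t+s_t$, and observe $g_t$.
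> 3. Give each voter $H$ of $B_t$ the loss $g_t(2H(\widehat z_t)-1)$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t-g_tx_t/\sqrt T$ onto the unit ball.

**Theorem 1.** *Under Assumption 1 with $\beta\le1$,*

$$\mathsf{Reg}(\mathrm{Alg}\ 1)\le C\,T^{\frac{\beta+p}{2\beta+p}}+C\,\mathbb E\sum_{t=1}^T\big(\omega(\xi_t)+\delta_t^{\beta\wedge1}\big).$$

*For $\beta>1$, the same holds with the first term multiplied by $\sqrt{\log T}$.*

*Proof.* Fix a $T$-grid. Rounding the Taylor polynomial of $\phi_{u_i}$ at $z_B$ gives a voter $H_{B,i}$ whose polynomial is within $Cn^{-\beta}$ of $\phi_{u_i}$ on $B$. The vote $H_{B_t,i}(\widehat z_t)$ is therefore $\varepsilon_t$-correct at $z_t$, where $\varepsilon_t=1\wedge(Cn^{-\beta}+L\delta_t^{\beta\wedge1})$. Set

$$\bar s_t=\frac1T\sum_i\big(2H_{B_t,i}(\widehat z_t)-1\big),\qquad v_t=\widehat D_t+\theta_*^\top x_t+\bar s_t .$$

Lemma 3.1 with $\kappa=0$ gives $\ell_t(v_t)-\ell_t(c_t^*)\le C(\varepsilon_t+\omega(\xi_t))+2/T$.

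Within each cell, $\bar s_t$ is a fixed mixture of experts. Let $N$ be the number of voters per cell and $T_B$ the number of visits to $B$. The two standard facts and Cauchy–Schwarz give

$$\sum_tg_t(y_t-v_t)\le\sqrt T+C\sum_B\sqrt{T_B\log N}\le\sqrt T+C\sqrt{n^pT\log N}.$$

Take expectations, apply (1), and substitute $n$. ∎

Under the hypotheses of Theorem 1 of Wen et al., the bound becomes

$$O\Big(T^{\frac{p+1}{p+2}}+\alpha\log T+\mathbb E\sum_t\delta_t\Big).$$

Their hypothesis on the features makes the last term at most $\sqrt{\alpha T\log T}$. In the linear model only the first term remains. The proof also allows $x_t$ to lie in a Hilbert space. It thus covers nonlinear means in the unit ball of a kernel space with kernel bounded by one, with no effective-dimension term.

### 3.3 THE COMPLEXITY OF THE SAFETY STOCK

Faster rates under a margin require a sharp count of the possible safety-stock rules. Define

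$$\gamma_0=\frac p\beta,\qquad \gamma_1=\frac p\beta+\Big(\kappa-\frac1\beta\Big)^+,\qquad R_T(\gamma)=T^{1-\frac{1+\kappa}{2+\gamma}}.$$

We call $p=1$, $1/\beta\le\kappa<1$ the *exceptional case*.

Let $\operatorname{osc}_Bq$ be the supremum minus the infimum of $q$ on $B\cap\mathcal Z$, or $0$ if this set is empty. When $\beta>1$, the oscillation on one cube of side $r$ can be of order $r^\kappa$. The key fact is that its average over cubes is $O(r^{1\wedge\beta\kappa})$.

**Lemma 3.2.** *Under Assumptions 1–2, $\sum_{B\in\mathcal D_j}\operatorname{osc}_Bq\le C\,2^{j(p-\mu)}$ for every $j\ge0$, where $\mu=1\wedge\beta\kappa$.*

This limits the number of levels on which the vote changes inside a typical cube, and leads to short descriptions.

**Lemma 3.3.** *There is a countable family $\mathcal S$ of rules $s:[0,1]^p\to[-1,1]$, with lengths satisfying $\sum_{s}e^{-\operatorname{len}(s)}\le1$. The family and the lengths depend only on $p$, and have the following property.*

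*Suppose Assumptions 1–2 hold, $0<\varepsilon\le1/2$ and $K=\lceil\varepsilon^{-\kappa}\rceil$. For every $K$-grid there is a rule $s=\frac1K\sum_i(2H_i-1)\in\mathcal S$ such that $H_i(z)$ is an $\varepsilon$-correct vote on $u_i$ at every $z\in\mathcal Z$, and*

$$\operatorname{len}(s)\le C\varepsilon^{-\gamma_1}.$$

*In the exceptional case, the bound is multiplied by $\log(1/\varepsilon)$.*

Both lemmas are proved in Appendix B.

### 3.4 AN ADAPTIVE ALGORITHM

Let $\mathcal N$ be a $1/T$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(3T)^d$. For each $s\in\mathcal S$ and $\eta\in\{2^{-3},2^{-4},\dots\}$, create two kinds of experts:

- one *moving* expert, with initial parameter $0$ and initial weight $\eta e^{-\operatorname{len}(s)}$;
- for each point of $\mathcal N$, one *static* expert, with that parameter and initial weight $\eta e^{-\operatorname{len}(s)}/|\mathcal N|$.

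The initial weights sum to at most one. Expert $e$ has rule $s_e$, rate $\eta_e$, parameter $\theta_t^e$ and weight $w_t^e$.

> **Algorithm 2: Adaptive inventory control from stockouts**
>
> In period $t$:
>
> 1. Each expert proposes $y_t^e=v_t^e(\theta_t^e)$, where $v_t^e(\theta)=\widehat D_t+\theta^\top x_t+s_e(\widehat z_t)$.
> 2. Use the target $y_t=\sum_ew_t^e\eta_ey_t^e\big/\sum_ew_t^e\eta_e$, and observe $g_t$.
> 3. Set $w_{t+1}^e=w_t^e\big(1+\eta_eg_t(y_t-y_t^e)\big)$.
> 4. Each moving expert takes a projected gradient step of size $1/(2\sqrt T)$ on
> $$\psi_t^e(\theta)=g_t\big(v_t^e(\theta)-y_t\big)+\eta_e\big(v_t^e(\theta)-y_t\big)^2.$$

The algorithm does not use $\beta$, $\kappa$, $L$ or $\Gamma$.

**Lemma 3.4.** *For every $s\in\mathcal S$ and every rate $\eta$ above, the sequence $v_t=\widehat D_t+\theta_*^\top x_t+s(\widehat z_t)$ satisfies*

$$\sum_tg_t(y_t-v_t)\le\eta\sum_t(y_t-v_t)^2+\frac{\operatorname{len}(s)+\log(1/\eta)}\eta+\min\Big\{2\sqrt T,\ 2+\frac{d\log(3T)}\eta\Big\}.$$

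*Proof.* All proposals lie in $\widehat D_t+[-2,2]$, so $|\eta_eg_t(y_t-y_t^e)|\le1/2$. The choice of $y_t$ keeps the total weight constant, and hence $w_{T+1}^e\le1$. Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain

$$-\sum_t\psi_t^e(\theta_t^e)\le\frac{\log(1/w_1^e)}{\eta_e}.$$

Each $\psi_t^e$ is convex, with gradient norm at most $2$ on the unit ball. So $\sum_t\big(\psi_t^e(\theta_t^e)-\psi_t^e(\theta_*)\big)$ is at most $2\sqrt T$ for the moving expert of $(s,\eta)$. It is at most $2$ for the static expert of $(s,\eta)$ nearest to $\theta_*$. Add this bound to the display for each of the two experts, and take the better result. ∎

### 3.5 REGRET ANALYSIS

**Theorem 2** (Main theorem). *Suppose Assumptions 1–2 hold and $\widehat z_t\in\mathcal Z$ for all $t$. Using only stockout feedback,*

$$\mathsf{Reg}(\mathrm{Alg}\ 2)\le C\Big[R_T(\gamma_1)+\min\Big\{\sqrt T,\ (d\log T)^{\frac{1+\kappa}2}T^{\frac{1-\kappa}2}\Big\}+\mathbb E\sum_{t=1}^T\Big(\omega(\xi_t)+\delta_t^{(1+\kappa)(\beta\wedge1)}\Big)\Big].$$

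*In the exceptional case, $R_T(\gamma_1)$ is multiplied by $\log T$.*

A single rule from Lemma 3.3 is close to $q$, but its excess cost can be far above $\varepsilon^{1+\kappa}$. We therefore compare with many shifted rules. Each has a short description, and their average has small excess cost.

*Proof.* Fix $\varepsilon\in(0,1/2]$ and let $K=\lceil\varepsilon^{-\kappa}\rceil$. Let $\eta$ be the largest power of two not exceeding $\varepsilon^{1-\kappa}/(16\Gamma)$. Put

$$r_t=\ell_t(y_t)-\ell_t(c_t^*),\qquad \varepsilon_t=1\wedge(\varepsilon+L\delta_t^{\beta\wedge1}),\qquad A_t=\varepsilon_t^{1+\kappa}+\omega(\xi_t).$$

*Step 1: regret controls the squared distance.* With $a=|y_t-c_t^*|$, we claim that

$$\varepsilon^{1-\kappa}a^2\le4\Gamma r_t+4\Gamma^2\varepsilon^{1+\kappa}.\tag{2}$$

This is immediate if $a\le2\Gamma\varepsilon^\kappa$. Otherwise, let $u\in[-2,2]$ be the midpoint of $q(z_t)$ and $y_t-f_*(x_t)$, and let $\varphi=|\phi_u(z_t)|$. Assumption 2 gives $a/2\le\Gamma\varphi^\kappa$. This forces $\varphi>\varepsilon$, and then $a/2\le\Gamma\varphi\,\varepsilon^{\kappa-1}$. By monotonicity of $\phi$, we get $r_t\ge\varphi a/2\ge\varepsilon^{1-\kappa}a^2/(4\Gamma)$, which proves (2).

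*Step 2: shifted rules.* For $o=0,\dots,T-1$, apply Lemma 3.3 to the $K$-grid starting at $-1+2o/(KT)$. Call the resulting rule $s^o$, and put $v_t^o=\widehat D_t+\theta_*^\top x_t+s^o(\widehat z_t)$.

The votes cast at $\widehat z_t$ are $\varepsilon_t$-correct at $z_t$. Lemma 3.1 therefore gives $|v_t^o-c_t^*|\le\xi_t+C\varepsilon_t^\kappa$. By (2), $\varepsilon\le\varepsilon_t$ and $\xi_t\le2$,

$$\eta(y_t-v_t^o)^2\le2\eta a^2+2\eta(v_t^o-c_t^*)^2\le r_t/2+CA_t.\tag{3}$$

The union of the $T$ grids is a $KT$-grid. Applying Lemma 3.1 to it shows that $\bar v_t=\frac1T\sum_ov_t^o$ satisfies

$$\ell_t(\bar v_t)-\ell_t(c_t^*)\le CA_t+2/T.\tag{4}$$

*Step 3: averaging.* Apply Lemma 3.4 to each $s^o$, insert (3), and average over $o$. Then take expectations and use (1) and (4). This gives

$$\mathbb E\sum_tr_t\le\frac12\,\mathbb E\sum_tr_t+C\,\mathbb E\sum_tA_t+C\varepsilon^{\kappa-1-\gamma_1}+C\min\{\sqrt T,\ \varepsilon^{\kappa-1}d\log T\}.$$

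We have $\mathsf{Reg}\le\mathbb E\sum_tr_t$. So, apart from the error sum in the theorem, the regret is at most a constant times

$$T\varepsilon^{1+\kappa}+\varepsilon^{\kappa-1-\gamma_1}+\min\{\sqrt T,\ \varepsilon^{\kappa-1}d\log T\}.$$

The choice $\varepsilon=\frac12T^{-1/(2+\gamma_1)}$ proves the bound with $\sqrt T$. The other entry of the minimum matters only if $d\log T\le T$, and it follows from

$$\varepsilon=\tfrac12\max\Big\{T^{-1/(2+\gamma_1)},\sqrt{d\log T/T}\Big\}.$$

In the exceptional case, the term $\varepsilon^{\kappa-1-\gamma_1}$ gains the factor $\log(1/\varepsilon)=O(\log T)$. ∎

### 3.6 FASTER RATES FROM SALES DATA

At CDF accuracy $\varepsilon$, a cell has side $\varepsilon^{1/\beta}$, and orders must be accurate to $\varepsilon^\kappa$. When $\beta\kappa>1$, about $\varepsilon^{1/\beta-\kappa}$ different stock levels can matter within one cell. A stockout indicator probes only one of them. A sales record is informative about all levels below the order, and this removes the extra factor.

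**Theorem 3.** *Consider the linear model under Assumptions 1–3, and let $F_t$ be the conditional CDF of $D_t$. There is a randomized policy, using sales feedback and knowing $\beta$ and $L$, such that*

$$\mathbb E\sum_{t=1}^T\big(F_t(c_t)-\rho\big)^2\le C\big(d+T^{\frac p{2\beta+p}}\big)\log^5T,\qquad \mathsf{Reg}\le C\Big(R_T(\gamma_0)+d^{\frac{1+\kappa}2}T^{\frac{1-\kappa}2}\Big)\log^5T .$$

The policy and the proof are in Appendix C.

## 4 MINIMAX REGRET LOWER BOUNDS

The lower bounds hold already for i.i.d. contexts and centered noise. They are proved in Appendix A.

**Theorem 4** (Lower bounds). *Fix $p,\beta,\kappa,\rho$, and let $L$ and $\Gamma$ be sufficiently large constants. Consider linear models satisfying Assumptions 1–3, with i.i.d. $(x_t,z_t)$ and mean-zero noise. The worst-case regret of every policy is*

- *(a) $\Omega(R_T(\gamma_0))$ under demand feedback;*
- *(b) $\Omega(R_T(\gamma_1))$ under stockout feedback;*
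- *(c) $\Omega(d\wedge\sqrt T)$ under demand feedback, for $d\ge2$.*

*Parts (a) and (b) hold even if $\theta_*$ is known.*

Theorems 1–4 give the following minimax rates in the linear model, for both i.i.d. and adversarial contexts.

| Setting | Feedback | Minimax regret |
|---|---|---|
| $\beta=1$, $\kappa=0$, every $d$ | any of the three | $\Theta(T^{\frac{p+1}{p+2}})$ |
| all $\beta,\kappa$, fixed $d$ | stockout | $\Theta(R_T(\gamma_1))$ |
| all $\beta,\kappa$, worst case over $d$ | stockout | $\Theta(R_T(\gamma_1)+\sqrt T)$ |
| all $\beta,\kappa$, fixed $d$ | sales or demand | $\widetilde\Theta(R_T(\gamma_0))$ |

In the exceptional case, the second row is determined up to a factor $\log T$. We do not determine the joint dependence on $d$ and $T$ in every intermediate regime.

*Remark 1.* Theorem 3 of Wen et al. states the lower bound $\Omega(\sqrt{dT}+T^{\frac{p+1}{p+2}})$ for $T\ge d^2$. Its first term dominates only when $p=1$ and $d\gg T^{1/3}$. Our Theorem 1 shows that it cannot hold in that range with $L$ fixed. Their hard instance has features $1/d$ apart whose CDFs differ by order $\sqrt{d/T}$. Its Lipschitz constant is thus at least of order $d^{3/2}T^{-1/2}$, which diverges in precisely that range.

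## A PROOFS FOR THE LOWER BOUNDS IN SECTION 4

We use Assouad's method in the following form. Consider instances indexed by $\sigma\in\{\pm1\}^m$ that share the law of the i.i.d. pairs $(x_t,z_t)$. Fix a policy, let $\mathbb P_\sigma$ be the law of its transcript, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped.

**Lemma A.1.** *Suppose there are disjoint sets $E_1,\dots,E_m$ of pairs $(x,z)$, each of probability at least $\pi_0/m$, and a threshold for each set. On $E_j$, suppose that orders on one side of the threshold have excess cost at least $G$ when $\sigma_j=1$, and orders on the other side do when $\sigma_j=-1$. If the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$ over $(\sigma,j)$ is at most $1/2$, then some instance has regret at least $\pi_0GT/4$.*

*Proof.* The pair $(x_t,z_t)$ is independent of the past. Given that it lies in $E_j$, the probabilities of ordering on the costly side under $\sigma$ and under $\sigma^j$ therefore sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$. Sum over $t$ and $j$, and average over $\sigma$. ∎

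### A.1 PROOF OF PARTS (a) AND (b)

If $\beta\kappa\le1$, part (b) follows from (a). In (b) we may therefore assume that $\gamma_1=\kappa+(p-1)/\beta$.

**A staircase.** Fix a Lipschitz function $w$ on $[0,1]$ that equals $1$ near $\rho$ and satisfies $w(0)=w(1)=\int_0^1w=0$. Choose a constant $0<\lambda\le\frac16(\rho\wedge(1-\rho))$ such that $\lambda|w'|\le1/2$ and $w=1$ on $U=[\rho-2\lambda,\rho+2\lambda]$. For an integer $n$ to be chosen, put

$$\varepsilon=n^{-\beta},\qquad a=\lambda\varepsilon^\kappa/4,\qquad \varsigma=\varepsilon^{1-\kappa},\qquad \Delta=\varsigma a=\lambda\varepsilon/4 .$$

Let $K=1$ in (a) and $K=\lfloor\varepsilon^{-\kappa}\rfloor$ in (b). Set $u_i=\rho+4ai$ for $0\le i<K$.

Let $\chi$ be the odd function equal to $v$ on $[0,1]$, to $2-v$ on $[1,2]$, and to $0$ for $v>2$. Define

$$S(c)=c-(1-\varsigma)\,a\sum_i\chi\big((c-u_i)/a\big).$$

Then $S(u_i)=u_i$, $|S(c)-c|\le a$, and $S(c)=c$ outside $U$. The slope of $S$ is $\varsigma$ on the *treads* $[u_i-a,u_i+a]$, and lies in $[1,2]$ elsewhere.

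**The instances.** Fix a smooth $[0,1]$-valued bump supported inside the unit cube and equal to $1$ on the concentric cube of half the side. Let $b_j$ be its rescaled copies on the cells of side $1/n$. In (a), these are functions of $z$. In (b), they are functions of $(z_2,\dots,z_p)$, with the single function $1$ if $p=1$.

Let $\zeta(v)=\frac12(\cos\pi v+\cos2\pi v)\mathbb 1[|v|\le1]$. It is 5-Lipschitz, with $\zeta(0)=1$ and $\int\zeta=0$. The demand CDFs on $[0,1]$ are

$$\text{(a)}\quad F_\sigma(c\mid z)=S(c)+\frac\Delta{10}\,w(c)\sum_j\sigma_jb_j(z),$$

$$\text{(b)}\quad F_\sigma(c\mid z)=S(c)-\lambda z_1w(c)+\frac\Delta{10}\sum_{i,j}\sigma_{ij}\,\zeta\Big(\frac{c-u_i}a\Big)b_j(z).$$

In (a), $z$ is uniform on $\mathcal Z=[0,1]^p$. In (b), $z_1$ is uniform on $\{i\varepsilon^\kappa:0\le i<K\}$, and the other coordinates are independent and uniform on $[0,1]$. The number of signs is $m=\Theta(\varepsilon^{-\gamma})$, where $\gamma=\gamma_0$ in (a) and $\gamma=\gamma_1$ in (b).

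**The assumptions hold.** Each $F_\sigma$ runs from $0$ to $1$. Its density lies in $[\varsigma/2,3\varsigma/2]$ on the treads and in $[1/2,2]$ elsewhere, which gives Assumption 3.

Since $\chi$, $w$ and $\zeta$ integrate to zero, the mean is $1/2$. We take $x_t=e_1$ and $\theta_*=e_1/2$, so the noise is centered.

The bumps have disjoint supports, their $l$-th derivatives are $O(n^l)$, and $\Delta\le n^{-\beta}$. Assumption 1 follows, after cutting off the factor $z_1$ smoothly outside the cube.

For Assumption 2, let $r$ be the distance from $c$ to the optimal order, and let $\varphi=|F_\sigma(c\mid z)-\rho|$.

- If $c\in[0,1]$ and $r\ge4a$, at least a quarter of the interval between the two points lies off the treads. So $r\le8\varphi\le8\varphi^\kappa$.
- If $c\in[0,1]$ and $r<4a$, then $r\le2\varphi/\varsigma$ and $r\le\varepsilon^\kappa$. So $r=r^\kappa r^{1-\kappa}\le(2\varphi)^\kappa$.
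- If $c\notin[0,1]$, then $\varphi\ge\rho\wedge(1-\rho)$, while $r\le3$ in the range of the assumption.

**Separation.** For a sign with bump $b_j$ and tread $i$ (where $i=0$ in (a)), take the set on which $b_j=1$ and, in (b), also $z_1=i\varepsilon^\kappa$. These sets are disjoint, and each has probability at least $2^{-p}/m$.

On such a set, $F_\sigma(u_i\mid z)-\rho$ equals $\Delta/10$ times the sign. Within distance $a/30$ of $u_i$, the CDF changes by at most $\Delta/20$. An order on the wrong side of $u_i$ therefore has excess cost at least $G=\Delta a/600=\Omega(\varepsilon^{1+\kappa})$.

**Information.** In (a), flipping $\sigma_j$ affects only periods whose feature lies in cell $j$. It changes the density by $O(\varepsilon)$, and only outside $U$, where the density is at least $1/2$. Each such period contributes $O(\varepsilon^2)$ to the KL divergence.

In (b), flipping $\sigma_{ij}$ affects the stockout indicator only if the feature lies in cell $j$ *and the order lies on tread $i$*. There $|F_\sigma-\rho|\le3\lambda$, so the Bernoulli parameter is bounded away from $0$ and $1$. The flip changes it by at most $\Delta/5$. Each such period again contributes $O(\varepsilon^2)$.

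In both cases, a period is affected by at most one sign. By the chain rule, for every $\sigma$ the KL divergences to its $m$ neighbors sum to at most $C\varepsilon^2T$. By Pinsker's and Jensen's inequalities, the average total variation is at most $C\sqrt{\varepsilon^{2+\gamma}T}$.

Take $n=\lceil(C'T)^{1/(\beta(2+\gamma))}\rceil$ with a large constant $C'$, so that this is at most $1/2$. Lemma A.1 gives regret $\Omega(T\varepsilon^{1+\kappa})=\Omega(R_T(\gamma))$. ∎

### A.2 PROOF OF PART (c)

Let the noise be independent of $z$, with density $f(u)=4\cos^2(2\pi u)\mathbb 1[|u|\le1/4]$. Assumptions 1–3 hold for $\kappa=1$, and hence for every $\kappa$.

Put $m=(d-1)\wedge\lfloor\sqrt T\rfloor$ and $r=\lambda\sqrt{m/T}$, where $\lambda$ is a small constant. Let $x_t$ be uniform on $\{(e_d+e_j)/\sqrt2:j\le m\}$, and let

$$\theta_\sigma=e_d/\sqrt2+\sqrt2\,r\sum_{j\le m}\sigma_je_j .$$

Then $\|\theta_\sigma\|\le1$. The mean at the $j$-th context is $1/2+r\sigma_j$, and the demand lies in $[0,1]$. The density is bounded below near its quantile $q$, so an order on the wrong side of $1/2+q$ costs $\Omega(r^2)$.

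Since $\sqrt f$ is Lipschitz, flipping one sign moves the law of one observation by $O(r^2/m)$ in squared Hellinger distance. By subadditivity, the total variation for $T$ observations is $O(\lambda)$, which is at most $1/2$ for small $\lambda$. Lemma A.1 gives regret $\Omega(Tr^2)=\Omega(m)$. ∎

## B LEMMAS ON THE SAFETY STOCK

### B.1 ZERO SETS

**Lemma B.1.** *There are constants $C_0$ and $C$, depending only on $p$ and $k$, with the following property. Let $\phi\in C^k(\mathbb R^p)$ satisfy $|\partial_v^k\phi(z)-\partial_v^k\phi(z')|\le\|z-z'\|^{\beta-k}$ for all unit $v$. Suppose $|\phi(z_0)|\ge C_0$ for some $z_0\in[0,1]^p$. Then, for every $j$, at most $C2^{j(p-1)}$ cubes of $\mathcal D_j$ contain a zero of $\phi$.*

*Proof.* Let $a_i(z)=\max_{\|v\|=1}|\partial_v^i\phi(z)|$. Let $O$ be the closed ball of radius $R=\sqrt p+1$ around $z_0$.

*Step 1: one derivative is nearly constant.* For a large constant $\Lambda$, choose $m\in\{0,\dots,k\}$ maximizing $\Lambda^ma_m(z_0)$. Put $a=a_m(z_0)$, so that $a\ge C_0\Lambda^{-k}$. By polarization, mixed derivatives are bounded by constant multiples of directional ones. Taylor's theorem therefore gives, for $z\in O$ and unit $v$,

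$$|\partial_v^m\phi(z)-\partial_v^m\phi(z_0)|\le Ca\sum_{i\ge1}(R/\Lambda)^i+CR^{k+1}\le a/4,$$

provided $\Lambda$, and then $C_0$, are large enough. If $m=0$, then $\phi$ has no zero in $O$ and we are done. So assume $m\ge1$, and note that $3a/4\le a_m\le5a/4$ on $O$.

*Step 2: a finite set of directions.* By equivalence of norms on polynomials, $|\partial_v^m\phi(z_0)|\ge a/2$ for all $v$ in some spherical cap whose radius depends only on $p$ and $k$.

A homogeneous polynomial that vanishes on a cap is zero. By finite dimensionality, the cap contains a finite set $V$ such that

$$\max_{v\in V}|P(v)|\ge\lambda_0\max_{\|v\|=1}|P(v)|\tag{5}$$

for every homogeneous $P$ of degree at most $k$. By rotation invariance, $|V|$ and $\lambda_0>0$ depend only on $p$ and $k$.

For $v\in V$, we have $|\partial_v^m\phi|\ge a/4$ on $O$. By Rolle's theorem, each $\partial_v^i\phi$ with $i<m$ has at most $m$ zeros on every chord of $O$ parallel to $v$.

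For $0<r\le1$, let $X_r$ be the set of $z\in[0,1]^p$ such that, for some $v\in V$ and $i<m$, the function $\partial_v^i\phi$ has a zero on the segment $z+[-r,r]v$. By Fubini's theorem, $\operatorname{vol}(X_r)\le Cr$.

*Step 3: points outside $X_r$ are far from the zeros.* Fix $z\in[0,1]^p\setminus X_r$. We show by downward induction on $i$ that

$$a_i(z)\ge\lambda r\,a_{i+1}(z)>0\qquad(0\le i<m),\tag{6}$$

where the constant $\lambda>0$ may be decreased at each of the at most $k$ steps.

It suffices to find $v\in V$ and a constant $\lambda'\in(0,1]$ such that $|\partial_v^{i+1}\phi|\ge\lambda'a_{i+1}(z)$ on $z+[-\lambda'r,\lambda'r]v$. Indeed, $\partial_v^i\phi$ is then monotone on this segment, with at least that slope, and has no zero there. Hence $a_i(z)\ge\lambda'^2r\,a_{i+1}(z)$.

For $i=m-1$, any $v\in V$ works with $\lambda'=1/5$. For $i<m-1$, use (5) to choose $v\in V$ with $|\partial_v^{i+1}\phi(z)|\ge\lambda_0a_{i+1}(z)$. Taylor's theorem, the bound $a_m\le2a_m(z)$ on $O$, and the induction hypothesis give

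$$|\partial_v^{i+1}\phi(z+tv)-\partial_v^{i+1}\phi(z)|\le2\sum_{l=i+2}^m|t|^{l-i-1}a_l(z)\le2a_{i+1}(z)\sum_{l\ge1}\Big(\frac{|t|}{\lambda r}\Big)^l .$$

For a small enough constant $\lambda'\le\lambda_0/2$, this is at most $\lambda_0a_{i+1}(z)/2$ whenever $|t|\le\lambda'r$. This proves (6).

The same Taylor bound, applied to $\phi$ in an arbitrary direction, now gives $|\phi(z')-\phi(z)|\le a_0(z)/2$ for $\|z'-z\|\le\lambda''r$, with a constant $\lambda''>0$. So $\phi$ has no zero within distance $\lambda''r$ of $z$.

*Conclusion.* Take $r=\sqrt p\,2^{-j}/\lambda''$. If $r\le1$, every cube of $\mathcal D_j$ that contains a zero lies inside $X_r$, so there are at most $Cr2^{jp}$ such cubes. If $r>1$, then $j$ is bounded and the claim is trivial. ∎

### B.2 PROOF OF LEMMA 3.2

The case $\kappa=0$ is trivial, so let $\kappa>0$. Put $A=2\Gamma(C_0L)^\kappa$, where we take $C_0\ge1$. Call a dyadic cube $I$ of side $r$ *steep* if $\operatorname{osc}_Iq>Ar^{\beta\kappa}$. The unit cube is not steep.

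Cubes of $\mathcal D_j$ that lie in no steep cube contribute at most $A2^{j(p-\beta\kappa)}\le A2^{j(p-\mu)}$ in total. Every other cube of $\mathcal D_j$ lies in a maximal steep cube $I$, of some side $r\ge2^{-j}$. The parent of $I$ is not steep, so $\operatorname{osc}_Iq\le A(2r)^{\beta\kappa}$.

Fix such an $I$ and a level $u\in[-1,1]$. Since $I$ is steep, some $z\in I\cap\mathcal Z$ has $|q(z)-u|>Ar^{\beta\kappa}/2$. Assumption 2 then gives $|\phi_u(z)|\ge C_0Lr^\beta$. Apply Lemma B.1 to $y\mapsto\phi_u(z_I+ry)/(Lr^\beta)$, where $z_I$ is the corner of $I$. It shows that $\phi_u$ has a zero in at most $C(r2^j)^{p-1}$ cubes of $\mathcal D_j$ inside $I$.

If $u$ lies strictly between the infimum and the supremum of $q$ on $B\cap\mathcal Z$, then $\phi_u$ takes both a negative and a nonnegative value on $B$, and so has a zero there. Integrating over $u$ gives

$$\sum_{B\in\mathcal D_j,\ B\subseteq I}\operatorname{osc}_Bq\le C(r2^j)^{p-1}\operatorname{osc}_Iq\le Cr^p\,2^{j(p-1)}r^{\beta\kappa-1}\le Cr^p\,2^{j(p-\mu)}.$$

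The last step uses $2^{-j}\le r\le1$. Maximal steep cubes are disjoint, so their volumes $r^p$ sum to at most one. ∎

### B.3 PROOF OF LEMMA 3.3

A *code* is a nonempty finite sequence of integers. An entry $n$ contributes $\log5+2\log(1+|n|)$ to its length. Since $\sum_{n\in\mathbb Z}\frac15(1+|n|)^{-2}<\frac12$, the sum of $e^{-\operatorname{len}}$ over all codes is at most one.

We describe a format that can be decoded knowing only $p$. The family $\mathcal S$ is indexed by codes, and codes outside the format represent the rule $0$.

Fix the grid. Let $J$ be the least integer with $C_12^{-J\beta}\le\varepsilon$, where $C_1\ge L$ is the constant in (7) below. Thus $2^J=\Theta(\varepsilon^{-1/\beta})$.

**Header.** The code begins with $k$, $K$, $J$, the integers $l_j=\lceil j\beta\rceil$ for $j\le J$, and a flag used at the end of this proof. This has length $O(\log^2(1/\varepsilon))$.

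**Ranges.** Let $\iota(z)=\#\{i:u_i<q(z)\}$, so that $\phi_{u_i}(z)<0$ exactly when $i<\iota(z)$. For a dyadic cube $B$ of depth at most $J$, let $i_B^-$ and $i_B^+$ be the minimum and the maximum of $\iota$ on $B\cap\mathcal Z$. If this set is empty, let both equal $i_{B'}^-$, where $B'$ is the parent of $B$.

Call level $i$ *open* in $B$ if $i_B^-\le i<i_B^+$. A level that is open in $B$ is also open in $B'$. The number $n_B$ of open levels is at most $1+K\operatorname{osc}_Bq$.

The code lists $i_B^\pm$ for the unit cube. For every other cube it lists $i_B^\pm-i_{B'}^-$, which lie in $[0,n_{B'}]$.

**Polynomials.** For each level $i$ that is open in $B\in\mathcal D_j$, the code lists integers $m_\nu$, indexed by multi-indices $|\nu|\le k$, which define

$$P_{B,i}(z)=P_{B',i}(z)+2^{-l_j}\sum_{|\nu|\le k}m_\nu\big(2^j(z-z_B)\big)^\nu .$$

For the unit cube, the parent polynomial is $0$. To choose the $m_\nu$, subtract $P_{B',i}$ from the Taylor polynomial of $\phi_{u_i}$ at $z_B$, and round the coefficients of the difference in this basis. Whatever the parent polynomial is, we obtain

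$$|P_{B,i}-\phi_{u_i}|\le C_12^{-j\beta}\quad\text{on }B.\tag{7}$$

The difference being rounded is $O(2^{-j\beta})$ on $B$. This follows from (7) for the parent, or from Assumption 1 when $j=0$. By equivalence of norms on polynomials, $|m_\nu|\le C$.

**Decoding.** On $B\in\mathcal D_J$, set $H_i=1$ for $i<i_B^-$, $H_i=0$ for $i\ge i_B^+$, and $H_i=\mathbb 1[P_{B,i}<0]$ for open $i$. By (7), all these votes are $\varepsilon$-correct on $\mathcal Z$.

**Length.** By Lemma 3.2, the length after the header is at most

$$C\sum_{j\le J}\sum_{B\in\mathcal D_j}(1+n_B)\le C\sum_{j\le J}\big(2^{jp}+K2^{j(p-\mu)}\big).$$

If $p>\mu$, both sums are geometric, and the total is $O(\varepsilon^{-p/\beta}+\varepsilon^{-\kappa-(p-\mu)/\beta})=O(\varepsilon^{-\gamma_1})$. Otherwise $p=1$ and $\beta\kappa\ge1$, and we lose a factor $J+1=O(\log(1/\varepsilon))$.

It remains to remove this factor when $p=\kappa=1$ and $\beta\ge1$. Here $\gamma_1=1$ and Assumption 1 also holds with $\beta=1$, so we take $\beta=1$. If level $i$ is open in $B\in\mathcal D_J$, then $\phi_{u_i}$ has a zero in $B$. Hence $|\phi_{u_i}|\le L2^{-J}\le\varepsilon$ on $B$, and either vote is correct.

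In this case the flag tells the decoder that the polynomials are omitted and that open levels vote $0$. By concavity of the logarithm and Lemma 3.2, the ranges have total length at most

$$C\sum_{j\le J}\sum_{B\in\mathcal D_j}\log(2+n_B)+C\log(2+K)\le C\sum_{j\le J}2^j\log(3+CK2^{-j})=O(1/\varepsilon),$$

because both $K$ and $2^J$ are $\Theta(1/\varepsilon)$. ∎

## C PROOF OF THEOREM 3

The policy forecasts the whole demand distribution and orders the $\rho$-quantile of its forecast. It chooses forecasts so that no test in a finite family can profit much by betting against them. Tests bet only on events that the sales reveal.

Use the $N=n^p$ cells of Section 3.2, and let $\varepsilon=n^{-\beta}$. Then $T\varepsilon^2\le N$, and $1/T\le\varepsilon\le1/2$ for large $T$.

### C.1 THE POLICY

Let $\mathcal P$ be the set of laws on $[0,1]$ with $L$-Lipschitz CDF. It is convex, and compact in the uniform distance between CDFs. It contains the conditional law $P_t$ of $D_t$. Fix a finite $1/T$-net $\widehat{\mathcal P}\subseteq\mathcal P$, and a $\rho$-quantile $c(\widehat P)$ of each $\widehat P\in\widehat{\mathcal P}$.

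A *test* consists of:

- a vector $\theta$ in the net $\mathcal N$ of Section 3.4, and two powers of two $\tau\le\upsilon$ in $[1/T,T]$;
- for each cell $B$, two endpoints $a_B\le b_B$ and a trigger $h_B$, all in $T^{-1}\mathbb Z\cap[-2,2]$;
- for each cell $B$, a polynomial $G_B$ in $z-z_B$ of degree at most $k$, with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$.

The set $\mathcal T$ of tests satisfies $\Lambda:=1+\log|\mathcal T|\le C(d+N)\log T$.

Suppose $z_t\in B$ and the forecast is $\widehat P$. The test looks at the interval

$$I=\big(\theta^\top x_t+[a_B,b_B)\big)\cap\big(-\infty,c(\widehat P)\big).$$

It is *awake* if $c(\widehat P)\ge\theta^\top x_t+h_B$. If it is awake and $|G_B(z_t)-\widehat P(I)|\ge2\tau$, its stake is

$$\lambda=\frac\tau{4\upsilon}\operatorname{sign}\big(G_B(z_t)-\widehat P(I)\big).$$

Otherwise $\lambda=0$. Its wealth $w$ starts at $1$ and is multiplied by $1+\lambda\big(\mathbb 1[D_t\in I]-\widehat P(I)\big)$. Since $I$ lies below the order, the sales determine this factor.

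If the demand has law $P$, the expected increase in total wealth is

$$\Phi_t(\widehat P,P)=\sum_{\text{tests}}w\,\lambda\,\big(P(I)-\widehat P(I)\big).$$

This is affine and continuous in $P$. Since $|\lambda|\le1/4$, for each $P$ the nearest point of the net makes it at most $\frac1{2T}\sum w$. By the minimax theorem, there is a distribution over $\widehat{\mathcal P}$ under which the mean of $\Phi_t(\cdot,P)$ is at most $\frac1T\sum w$ for all $P\in\mathcal P$ simultaneously. The policy draws $\widehat P_t$ from this distribution and orders $c_t=c(\widehat P_t)$.

The expected final total wealth is at most $(1+1/T)^T|\mathcal T|$. By Jensen's inequality, every test satisfies

$$\mathbb E\log w_{T+1}\le\Lambda.\tag{8}$$

### C.2 SOUND TESTS RARELY FAIL

Call a test *sound* if $|P_t(I)-G_B(z_t)|\le\tau$ and $P_t(I)\le\upsilon$ whenever it is awake. Say that it *fails* in period $t$ if it is awake and $|P_t(I)-\widehat P_t(I)|\ge3\tau$.

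**Lemma C.1.** *A sound test fails at most $8\upsilon\Lambda/\tau^2$ times in expectation.*

*Proof.* Let $\Delta=P_t(I)-\widehat P_t(I)$. By soundness, a failure implies $\lambda\ne0$. Also, $\lambda\ne0$ implies $|\Delta|\ge\tau$ and $\lambda\Delta>0$.

The variable $\mathbb 1[D_t\in I]-\widehat P_t(I)$ has conditional mean $\Delta$ and second moment at most $\upsilon+|\Delta|$. When $\lambda\ne0$, the conditional expected gain in log-wealth is therefore at least

$$|\lambda||\Delta|-\lambda^2(\upsilon+|\Delta|)\ge\frac{|\lambda||\Delta|}2\ge\frac{\tau^2}{8\upsilon}.$$

In all other periods the wealth is unchanged. The claim follows from (8). ∎

### C.3 CONSTRUCTING SOUND TESTS

Write $Q(I;z)$ for the probability that the noise lies in an interval $I$. On each cell, $Q(I;\cdot)$ is within $C\varepsilon$ of a polynomial of degree at most $k$ with bounded coefficients.

**Lemma C.2.** *For each cell $B$ that meets $\mathcal Z$, there is a law $\nu_B$ on $[-1,1]$ with $L$-Lipschitz CDF such that $Q(I;z)\le C(\nu_B(I)+\varepsilon)$ for all intervals $I$ and all $z\in B\cap\mathcal Z$.*

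*Proof.* Let $M(z)$ be the vector of monomials of degree at most $k$. Choose $z^1,\dots,z^m\in B\cap\mathcal Z$ whose images form a basis of the span of $M(B\cap\mathcal Z)$, with absolute determinant at least half the supremum over such choices. By Cramer's rule, every $z\in B\cap\mathcal Z$ has $M(z)=\sum_i\alpha_iM(z^i)$ with $|\alpha_i|\le2$.

Applying this identity to the polynomial that approximates $Q(I;\cdot)$ gives $Q(I;z)\le2\sum_iQ(I;z^i)+C\varepsilon$. Take $\nu_B$ to be the average of the $m\le\binom{p+k}k$ laws $Q(\cdot;z^i)$. ∎

For $\alpha\in(0,1)$, let $q_B(\alpha)$ be the smallest $\alpha$-quantile of $\nu_B$, rounded down to $T^{-1}\mathbb Z$. Let $q_B(0)=-2$ and $q_B(1)=2$. For $0\le i<2^l$, define

$$I_{B,l,i}=\big[q_B(i2^{-l}),\,q_B((i+1)2^{-l})\big),$$

so that $\nu_B(I_{B,l,i})\le2^{-l}+L/T$. Cells that do not meet $\mathcal Z$ play no role.

Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$, and let $\theta\in\mathcal N$ be nearest to $\theta_*$. Replacing $\theta_*$ by $\theta$ changes the probability of an interval by at most $2L/T$. Together with Lemma C.2, this gives a constant power of two $A\ge1$ with the following property. For $l\le J$ and $z_t\in B$, the probability $P_t(\theta^\top x_t+I_{B,l,i})$ is at most $A2^{-l}$, and is within $A\varepsilon$ of $G_{B,l,i}(z_t)$ for some admissible polynomial $G_{B,l,i}$.

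Fix $1\le j\le J$ and $\tau=A2^{-j}$. The following tests, all with this $\theta$ and $\tau$, are sound.

1. For each $1\le l\le j$ and $i<2^l$, use in every cell the interval $I_{B,l,i}$, its right endpoint as the trigger, and the polynomial $G_{B,l,i}$. Take $\upsilon=A2^{-l}$. When this test is awake, its interval is not truncated by the order.
2. For each $i<2^j$, use in every cell the interval $I_{B,j,i}$, the trigger $-2$, and the polynomial $0$. Take $\upsilon=\tau$. This test is always awake, and its truncated interval has probability at most $\tau$.

The values of $\upsilon$ over all these tests sum to $A(j+1)$.

### C.4 COMPLETING THE PROOF

Suppose $z_t\in B$. The point $c_t-\theta^\top x_t$ lies in some $I_{B,j,i}$. By the binary expansion of $i$, the interval $[\theta^\top x_t-2,\,c_t)$ is a disjoint union of at most $j$ intervals of awake tests of the first kind, and one interval of a test of the second kind.

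This interval has probability $F_t(c_t)$ under $P_t$, and probability $\rho$ under $\widehat P_t$. So, unless one of the tests fails,

$$X_t:=|F_t(c_t)-\rho|<Y2^{-j},\qquad\text{where } Y=3A(J+1).$$

By Lemma C.1, the expected number of periods with $X_t\ge Y2^{-j}$ is at most $CJ\Lambda4^j$. Since $X_t\le1<Y$,

$$X_t^2\le Y^24^{-J}+\sum_{j=1}^J4Y^24^{-j}\,\mathbb 1[X_t\ge Y2^{-j}].$$

Summing over $t$ gives

$$\mathbb E\sum_tX_t^2\le CJ^2T\varepsilon^2+CJ^4\Lambda\le C(d+N)\log^5T,$$

which is the first claim.

By monotonicity of $F_t$ and Assumption 2, $\ell_t(c_t)-\ell_t(c_t^*)\le|c_t-c_t^*|X_t\le\Gamma X_t^{1+\kappa}$. Hölder's inequality then yields

$$\mathsf{Reg}\le\Gamma\,T^{\frac{1-\kappa}2}\Big(\mathbb E\sum_tX_t^2\Big)^{\frac{1+\kappa}2}.$$

Since $T^{\frac{1-\kappa}2}N^{\frac{1+\kappa}2}=O(R_T(\gamma_0))$, the second claim follows. ∎
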